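# Active Nearest Neighbor Regression in Gaussian Space with Subexponentially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that active querying frees the nearest neighbor regressor from exponential dependence on the dimension $m$, when evaluations are exact and the error is averaged over the standard Gaussian measure. For each fixed $\varepsilon>0$ and all large $m$, two rounds with a total of $\exp(m^{1-c(\varepsilon)})$ queries, where $c(\varepsilon)>0$, give expected mean absolute error at most $\varepsilon$ for every 1-Lipschitz function $f:\mathbb R^m\to[0,1]$. A bound of the same form holds for characteristic functions of sets of bounded Gaussian surface area. The metric is Euclidean, every query is kept, and no label is modified. In contrast, non-adaptive datasets and axis-parallel rectangular partitions need size $\exp(\Omega(m))$ to reach error below $0.1$ on the Lipschitz class. We also prove that $c(\varepsilon)$ must tend to zero: for small $\varepsilon$ and large $m$, some function in the class requires $\exp(m^{1-C/\log(1/\varepsilon)})$ cells in every convex partition.

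## 1. Introduction

The Nearest Neighbor Regressor (NNR) approximates a function by a constant on each Voronoi cell of a dataset. Kravberg et al. (2022) proposed to choose the dataset actively, and designed a Delaunay refinement procedure, the ANNR, for this purpose. One of their main motivations is the curse of dimensionality. They argue that rectangles, as used by the approximator DEFER (Bodin et al., 2021), become unsuitable as the dimension grows, whereas Voronoi cells can adapt to the function. Their evidence consists of experiments in up to six dimensions. Their analysis concerns halting, and their implementation starts from the $2^m$ corners of a cube.

This leaves a basic question: *can any querying strategy make the NNR accurate, on a broad class of functions, with fewer than exponentially many points?*

There is good reason to doubt it. If a dataset has $e^{o(m)}$ points, a Gaussian test point is almost orthogonal to all of them, and its nearest neighbor lies at distance at least about $\sqrt m$. Continuity says nothing at such distances.

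We show that the answer is nevertheless positive. We decompose a polynomial approximation of the function into features that behave like independent Gaussian variables. We then distribute the queries so that the nearest neighbor of a test point, although far away, has almost the same features.

The results are asymptotic at fixed accuracy, and the saving in the exponent is very small. They concern the power of Voronoi approximation and do not give a practical algorithm. Indeed, polynomial regression learns the same classes from polynomially many samples.

Our contributions, all for the Gaussian measure and large $m$, are: *(i)* a two-round strategy with $\exp(m^{1-c})$ queries whose error is at most twice the $L^2$ error of the best polynomial of a fixed degree, plus $\varepsilon$, for any function with values in $[0,1]$; *(ii)* a lower bound for all convex partitions, showing that no single $c>0$ works for all accuracies on Lipschitz functions; *(iii)* exponential lower bounds for non-adaptive datasets and for axis-parallel rectangles.

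## 2. Related Work

**Active Nearest Neighbors.** Selective sampling for nearest neighbor classification was studied by Dasgupta (2012), Kontorovich et al. (2016) and Rittler & Chaudhuri (2023). There, queries come from a pool or a stream. Like Kravberg et al. (2022), we allow arbitrary queries. We know of no earlier subexponential bound for the NNR on the full Lipschitz class, even if the function is known in advance.

**Approximation by Convex Cells.** In fixed dimension, piecewise constants on $N$ convex cells approximate smooth functions with order $N^{-2/(m+1)}$ (Davydov et al., 2020). Such estimates do not give subexponential bounds in $m$. The closest high-dimensional work is by De et al. (2024), who build on Nazarov (2003). They approximate the Euclidean ball in Gaussian measure by a polytope with $\exp(O(\sqrt m))$ facets, and $\ell_p$ balls, $1\le p<2$, with $\exp(\tilde O(m^{3/4}))$ facets. They also prove lower bounds of order $\exp(\Omega(\sqrt m))$. See Gorodzha et al. (2026) for a recent discussion. Those results concern one polytope approximating a convex body. Ours concern partitions, and need neither convexity nor symmetry of the target.

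**Gaussian Polynomials.** De & Servedio (2014) introduced the decomposition of a polynomial into features with small tensor flattenings, together with a central limit theorem for such features. We prove a version in which the features are harmonic and the parameters are polynomially related, which is what yields a power saving in the exponent. Our Gaussian comparison uses Malliavin–Stein interpolation (Nourdin & Peccati, 2012). Realizing a prescribed conditional law through the best point of a Poisson process is in the spirit of Li & El Gamal (2018). Here the selection must be made by Euclidean distance, and the selected point must itself carry the correct value of $f$.

## 3. Method

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

**Definition 3.1.** The *NNR* of $f$ on a finite set $P$ is $\tilde f(x)=f(p)$, where $p\in P$ is closest to $x$. The error of an approximant $\tilde f$ is $\mathrm{MAE}=\int|f-\tilde f|\,d\gamma$. A *strategy* evaluates $f$ at points chosen adaptively and possibly at random, and $P$ consists of all these points.

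### 3.1 Regular Features

For a tensor $T\in(\mathbb R^m)^{\otimes j}$, let $I(T)$ be the component of $\langle T,x^{\otimes j}\rangle$ orthogonal in $L^2(\gamma)$ to all polynomials of degree below $j$. A nonempty proper subset $S$ of the $j$ indices turns $T$ into a matrix, called a *flattening*. We denote its operator norm by $\|T\|_S$.

**Definition 3.2.** A tensor is *$\tau$-regular* if $\|T\|_S\le\tau$ for all such $S$. A *$\tau$-regular feature* is a polynomial $G=I(T)$ with $\|G\|=1$, where $T$ is symmetric, $\tau$-regular and of order at least one. It is *harmonic* if $T$ is traceless, in which case $G$ is homogeneous.

Linear features are harmonic and regular for every $\tau$. We also use the radial feature $G_0=(|x|^2-m)/\sqrt{2m}$, which is $m^{-1/2}$-regular and orthogonal to all harmonic features.

The first round estimates a polynomial approximation of $f$ of degree at most $d$. Proposition 4.1 below expresses it approximately through $G_0$ and harmonic features $G_1,\dots,G_q$ of degrees $d_i\le d$. Here $q\le K$, and $K$ is a small power of $m$. For a unit vector $u$ we put $g(u)=(G_i(\sqrt m\,u))_{1\le i\le q}$.

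### 3.2 Placing the Queries

Set
$$h=K^{-2d-1},\quad \rho=h^4,\quad \theta=\rho^2,\quad \sigma=\sqrt{1-\theta^2},\quad M=\rho^{-3d}.$$
Given orthogonal unit vectors $z,u$ and a radius $r$ with $|r-\sqrt m|\le K$, define
$$p_r(u)=\sigma\sqrt m\,z+\sqrt{r^2-\sigma^2m}\;u .$$
This point has norm $r$. Let $\Psi(t)$ be the probability that a coordinate of a uniform unit vector in $\mathbb R^{m-1}$ exceeds $t$. The number of queries of radius $r$ is controlled by
$$n_r=\frac1{\Psi(t_r)},\qquad t_r=\frac{\theta\rho\sqrt m+r-\sqrt m}{\sqrt{r^2-\sigma^2m}}.\tag{1}$$

For each degree $j\le d$, put $\kappa=\rho^j$ and let $\zeta\in(0,1)$ solve $\zeta^2+\zeta\kappa(1-\kappa^2)=\sigma^{2j}+\kappa^4$. Define
$$Q_j(Z,U)=\frac{U^2}{2(1-\kappa^2)}-\frac{(\sigma^jZ+\kappa^2U)^2}{2\zeta\kappa(1-\kappa^2)} .$$
Directions are weighted by
$$a(z,u)=\exp\sum_{i=1}^q\Big(Q_{d_i}(g_i(z),g_i(u))-\frac{g_i(z)^4+g_i(u)^4}{M^4}\Big).\tag{2}$$

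The idea behind (2) is the following. The winning direction $u$ has correlation about $\rho$ with the test point. A degree-$j$ feature of $u$ thus has correlation $\kappa$ with the same feature of the test point, while it enters the feature of $p_r(u)$ with coefficient about $\kappa^2$. A direction whose feature has the unusually large size $\kappa^{-2}$ changes the feature of the query by a constant. It also attracts test points according to their feature, with strength $\kappa^{-1}\gg1$. The weight supplies these rare directions in the proportions that make the two features agree. Equation (1) does the same for the radius.

> **Algorithm 1.** Input: degree $d$, accuracy $\varepsilon$.
>
> 1. Query $m^{d+1}$ independent Gaussian points. Estimate the Hermite coefficients of degree at most $d$ by empirical means. Project the resulting polynomial onto the unit ball of $L^2(\gamma)$ to obtain $F$.
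> 2. Apply Proposition 4.1 to $F$ with accuracy $\varepsilon/4$ and a sufficiently large $A=A(d)$.
> 3. Draw a uniform unit vector $z$ and a uniformly shifted copy of the grid $h\mathbb Z$.
> 4. For each grid value $r$ with $|r-\sqrt m|\le K$, draw a Poisson process on the unit sphere of $z^\perp$, with intensity $n_r\,a(z,u)$ relative to the uniform probability. Query all the corresponding points $p_r(u)$.
>
> Stop early if the budget $\exp(m^{1-c_0})$ is exhausted, with $c_0$ from Proposition 4.1.

## 4. Theoretical Results

All proofs are in the Appendix.

### 4.1 Approximation Guarantees

**Proposition 4.1.** For $d\ge1$, $A>d$ and $0<\varepsilon<1$ there is $c_0\in(0,1/2)$ with the following property for all large $m$. For every polynomial $F$ of degree at most $d$ with $\|F\|\le1$, there are a number $K\in[m^{c_0},m^{1/(2A)}]$ and orthonormal, harmonic, $K^{-A}$-regular features $G_1,\dots,G_q$ of degree at most $d$, with $q\le K$, such that
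$$\|F-\Phi(G_0,\dots,G_q)\|\le\varepsilon .$$
Here $\Phi$ is a polynomial of degree at most $d$ with coefficients $O_d(1)$.

Let $\mathrm{err}_d(f)$ be the $L^2(\gamma)$ distance from $f$ to the polynomials of degree at most $d$. Our main result is the following.

**Theorem 4.2.** For $d\ge1$ and $0<\varepsilon<1$ there are $c>0$ and $m_0$ such that, for $m\ge m_0$ and every Borel function $f:\mathbb R^m\to[0,1]$, Algorithm 1 makes at most $\exp(m^{1-c})$ queries and its NNR satisfies
$$\mathbb E\,\mathrm{MAE}\le 2\,\mathrm{err}_d(f)+\varepsilon .$$

If $f$ is 1-Lipschitz, its Hermite expansion gives $\mathrm{err}_d(f)^2\le\mathbb E|\nabla f|^2/(d+1)\le1/(d+1)$. If $f$ is the characteristic function of a set of Gaussian surface area at most $\Gamma$, then $\mathrm{err}_d(f)^2=O(\Gamma/\sqrt d)$ (Klivans et al., 2008). This covers balls, ellipsoids and all sets defined by one polynomial inequality of bounded degree (Kane, 2011). On each of these classes, every fixed accuracy is therefore attained with $\exp(m^{1-c})$ queries, where $c>0$ depends on the class and the accuracy.

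### 4.2 Lower Bounds

The bound of Theorem 4.2 fails without adaptivity, and it fails for rectangles.

**Proposition 4.3.** For a unit vector $\omega$, let $f_\omega(x)=\min(1,\max(0,\omega\cdot x))$. There is $c>0$ such that for large $m$ and $N\le e^{cm}$:

1. for every possibly random set of $N$ points chosen independently of the function, the NNR has $\mathbb E\,\mathrm{MAE}\ge0.1$ on some $f_\omega$;
2. for $\omega=(1,\dots,1)/\sqrt m$, every piecewise constant function on a partition into $N$ axis-parallel boxes, bounded or not, has $\mathrm{MAE}\ge0.1$ on $f_\omega$.

The next result limits all convex partitions, with arbitrary values on the cells.

**Theorem 4.4.** There is an absolute constant $C>1$ with the following property. For every integer $\ell\ge1$ and all $m\ge m_0(\ell)$, there is a 1-Lipschitz $f:\mathbb R^m\to[0,1]$ such that every piecewise constant function on a partition into at most $\exp(m^{1-1/(\ell+1)})$ convex cells has $\mathrm{MAE}\ge C^{-\ell}$.

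Let $N(\varepsilon,m)$ be the least query budget with which some strategy attains $\mathbb E\,\mathrm{MAE}\le\varepsilon$ for all 1-Lipschitz $f:\mathbb R^m\to[0,1]$. Voronoi cells are convex. Taking the largest $\ell$ with $C^{-\ell}>\varepsilon$, we obtain:

**Corollary 4.5.** There is an absolute constant $C'$ such that, for each sufficiently small $\varepsilon>0$, some $c(\varepsilon)>0$ and all large $m$,
$$\exp\big(m^{1-C'/\log(1/\varepsilon)}\big)\le N(\varepsilon,m)\le\exp\big(m^{1-c(\varepsilon)}\big).$$

## 5. Conclusion and Future Work

For 1-Lipschitz functions with values in $[0,1]$ in Gaussian space, active nearest neighbor regression has stretched exponential cost at every small fixed accuracy, while non-adaptive sampling and axis-parallel partitions have at least exponential cost. In this setting, the high-dimensional advantage of active Voronoi approximation proposed by Kravberg et al. (2022) is real.

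Our bounds do not determine how fast the optimal $c(\varepsilon)$ tends to zero. We have also not treated the uniform measure on a cube, nor shown that a greedy Delaunay rule can attain a subexponential bound.

## A. Proofs of Theoretical Results

### A.1 Gaussian Preliminaries

The polynomials $I(T)$ with $T$ of order $j$ form the $j$-th Wiener chaos, and $\|I(T)\|^2=j!\,|\mathrm{Sym}\,T|^2$. On this space the operator $\Delta-x\cdot\nabla$ acts as $-j$, and the Gaussian noise operator $\mathcal T_\varrho$ acts as $\varrho^j$. We use three standard facts (Nourdin & Peccati, 2012), with constants depending on the degrees.

**(G1) Hypercontractivity.** A polynomial $R$ of degree at most $D$ satisfies $\|R\|_{L^p}=O_p(\|R\|)$ and $\Pr(|R|>s\|R\|)\le C\exp(-cs^{2/D})$.

**(G2)** For $\tau$-regular features $H_1,\dots,H_n$, put
$$\Delta_{ik}=\frac{\nabla H_i\cdot\nabla H_k}{\deg H_k}-\mathbb E H_iH_k.$$
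Then $\|\Delta_{ik}\|=O(\tau)$. Indeed, $\Delta_{ik}$ has mean zero, and the product formula expresses it through the non-scalar contractions of the two tensors. Each contraction is a matrix product in which one factor is a proper flattening and the other has Euclidean norm at most one.

**(G3)** Let $N$ be an independent centered Gaussian vector with the covariance of $H$, and let $H^s=\sqrt sH+\sqrt{1-s}\,N$. For smooth $\psi$ with derivatives of polynomial growth, integration by parts gives
$$\frac d{ds}\mathbb E\psi(H^s)=\frac12\sum_{i,k}\mathbb E\big[\partial_{ik}\psi(H^s)\,\Delta_{ik}\big].$$

### A.2 Proof of Proposition 4.1

**Lemma A.1.** Let $T$ have order $d\ge2$ and $|T|\le1$. Let $n\ge2$ and $J=2^d-2$. One can successively subtract $J$ tensors, called *pieces*, so that the final remainder is $1/n$-regular. Each piece is orthogonal to what remains immediately after its subtraction, and has a flattening of rank at most $n^{4^J}$.

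*Proof.* List the nonempty proper index sets $S_1,\dots,S_J$ by nondecreasing size, and put $\tau_i=n^{-4^{J-i}}$. At step $i$, subtract all singular components of the $S_i$-flattening with singular value above $\tau_i$. There are at most $\tau_i^{-2}$ of them, which gives the rank bound. Orthogonality is clear.

We show by induction that after step $i$ the flattenings $S_1,\dots,S_i$ have norm at most $\tau_i$. This holds for $S_i$. Let $S$ be an earlier set, and let $T$ denote the tensor before the step.

If $S\cap S_i=\emptyset$, the step multiplies the $S$-flattening by a projection, so its norm does not grow. Otherwise $S'=S\cap S_i$ is a nonempty proper subset of $S_i$, and hence an earlier set. A subtracted component $\lambda\,\alpha\otimes\beta$, with $|\alpha|=|\beta|=1$, satisfies
$$\|\lambda\,\alpha\otimes\beta\|_S\le\|\lambda\alpha\|_{S'}\le\|T\|_{S'}\le\tau_{i-1},$$
because $\lambda\alpha$ is the contraction of $T$ with $\beta$. The new $S$-norm is thus at most $(1+\tau_i^{-2})\tau_i^4\le\tau_i$. ∎

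For a set $\mathcal G$ of tensors, let $\mathcal A(\mathcal G)$ be the span of the symmetrized products of members of $\mathcal G\cup\{\mathrm{Id}\}$. Tensors of different orders are regarded as orthogonal.

**Lemma A.2.** For $d,A\ge1$ and $\varepsilon>0$ there is $B$ with the following property whenever $k\ge B$ and $m\ge k^B$. Let $(T_l)$ be at most $k$ tensors of orders in $[1,d]$ with $\sum|T_l|^2\le1$. Then there are $K\in[k,k^B]$ and an orthonormal set $\mathcal G$ of at most $K$ symmetric, traceless, $K^{-A}$-regular tensors of order at most $d$ such that
$$\sum_l\mathrm{dist}(\mathrm{Sym}\,T_l,\mathcal A(\mathcal G))^2\le\varepsilon^2 .$$

*Proof.* For $d=1$ take an orthonormal basis of the span. We proceed by induction on $d$, and measure errors of families by the root of the sum of squares.

*Splitting.* Put $L=\lceil16J/\varepsilon^2\rceil$, and let $D$ be a large integer chosen below. Apply Lemma A.1 to each tensor of order $d$, then to its remainder, and so on, for $L+1$ rounds with parameters $n_i=k^{D^{i-1}}$. By orthogonality, the squared norms of all pieces sum to at most one. Hence some round $i+1\ge2$ removes squared norm at most $1/L$, and changes the family by at most $\sqrt{J/L}\le\varepsilon/4$.

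Put $n=n_i$. Up to this error, each $T_l$ of order $d$ is a sum of at most $LJ$ pieces of rank at most $n^{4^J}$ and an $n^{-D}$-regular tensor $E_l$ with $|E_l|\le1$.

*The pieces.* Write each piece in singular value form $R=\sum_s\lambda_s\alpha_s\otimes\beta_s$. Collect all the tensors $\lambda_s\alpha_s$ and $\lambda_s\beta_s$, together with the original tensors of order below $d$. For large $k$ this family has at most $k'=n^{4^J+2}$ members, and its squared norms sum to at most two.

After scaling, the induction hypothesis with exponent $A+1$ approximates the family within $\varepsilon'=\varepsilon/(4\sqrt{2LJ})$. It provides $\mathcal G'$ and $K'\in[k',k'^{B'}]$, where $B'$ does not depend on $D$.

Let $\Pi$ be the orthogonal projection onto $\mathcal A(\mathcal G')$. Then $\mathrm{Sym}(\Pi\otimes\Pi)R$ lies in $\mathcal A(\mathcal G')$. Since $(\alpha_s)$ and $(\beta_s)$ are orthonormal, its distance from $\mathrm{Sym}\,R$ is at most
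$$\Big(\sum_s|(\mathrm{Sym}-\Pi)\lambda_s\alpha_s|^2\Big)^{1/2}+\Big(\sum_s|(\mathrm{Sym}-\Pi)\lambda_s\beta_s|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, all the pieces together contribute error at most $\sqrt{2LJ}\,\varepsilon'=\varepsilon/4$.

*The remainders.* Symmetrization preserves regularity. Decompose orthogonally $\mathrm{Sym}\,E_l=H_l+R_l$, where $H_l$ is traceless and $R_l=\mathrm{Sym}(m^{-1/2}\mathrm{Id}\otimes E'_l)$ with $E_l'$ symmetric. Bombieri's inequality (Beauzamy et al., 1990) gives $|E'_l|\le\binom d2^{1/2}|R_l|$. For $d\ge3$,
$$|R_l|^2=\langle\mathrm{Sym}\,E_l,\,m^{-1/2}\mathrm{Id}\otimes E_l'\rangle\le n^{-D}|E'_l|,$$
so $|R_l|=O(n^{-D})$. For $d=2$, the tensor $R_l$ is a multiple of $\mathrm{Id}$, so it causes no error, and it is $m^{-1/2}$-regular. In both cases $H_l$ is $O(n^{-D})$-regular once $m\ge n^{2D}$.

Take the singular value decomposition of the matrix with columns $H_l$, and discard singular values below $\varepsilon/(8\sqrt k)$. This costs at most $\varepsilon/8$. The remaining left singular vectors, at most $k$ in number, are combinations of the $H_l$ with coefficients of $\ell_1$ norm at most $8k/\varepsilon$. They are therefore $O(kn^{-D})$-regular.

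Add them to $\mathcal G'$ and put $K=2K'$. Since $k\le n$ and $K\le2n^{(4^J+2)B'}$, a large $D$ makes all members $K^{-A}$-regular for large $k$. The total error is below $\varepsilon$. Finally, $n\le k^{D^L}$, so a large $B$ meets all requirements. ∎

*Proof of Proposition 4.1.* Apply Lemma A.2 to the chaos tensors of $F$, with accuracy $\varepsilon/(2\sqrt{d!})$ and $k=\lfloor m^{1/(2AB)}\rfloor$. Put $c_0=1/(4AB)$. Normalize the polynomials $I(T)$, $T\in\mathcal G$, to obtain $G_1,\dots,G_q$. These and $G_0$ are orthonormal and $\tau$-regular, where $\tau=K^{-A}$.

For a multi-index $\alpha$, let $W_\alpha$ be the top chaos component of the monomial $G^\alpha$. The lemma says that $F$ is within $\varepsilon/2$ of a linear combination of the $W_\alpha$ with $\deg G^\alpha\le d$. There are at most $(K+2)^d$ such indices.

Let $\mathrm{He}_\alpha$ be the monic Hermite polynomial. The chain rule and (G2) give
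$$(\Delta-x\cdot\nabla)\,\mathrm{He}_\alpha(G)=-(\deg G^\alpha)\,\mathrm{He}_\alpha(G)+O(\tau)\quad\text{in }L^2 .$$
Since the eigenvalues are integers, $\|\mathrm{He}_\alpha(G)-W_\alpha\|=O(\tau)$. By (G1)–(G3), the Gram matrix of the polynomials $\mathrm{He}_\alpha(G)/\sqrt{\alpha!}$ differs from the identity by $O(\tau)$ in each entry.

As $\tau(K+2)^d\to0$, the coefficients of the linear combination are $O_d(1)$. Replacing each $W_\alpha$ by $\mathrm{He}_\alpha(G)$ then costs $o(1)$. ∎

### A.3 Proof of Theorem 4.2

We condition on the first round until the last step. Terms $o(1)$ refer to $m\to\infty$ and are uniform in $F$ and $r$. Exponents in $M^{O(1)}$ depend only on $d$. Taking $A=A(d)$ large makes $\tau^{-1}=K^A$ and $m\ge K^{2A}$ exceed every fixed power of $M$ needed below. An event is *negligible* if its probability is $O(e^{-M^{20}})$.

Call $V:\mathbb R^n\to\mathbb R$ *tame* if $n\le M$ and
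$$V(y)=Q(y)-M^{-4}\sum_ky_k^4,$$
where $Q$ has degree at most two and coefficients bounded by $M$. Then $V\le2M^2(1+|y|^2)-M^{-5}|y|^4$. It follows that $V\le M^{10}$ everywhere, and $V\le-|y|^2$ for $|y|\ge M^4$. Hence $\psi=e^V$ satisfies
$$\psi\le e^{M^{10}},\qquad|\partial_{ik}\psi|\le M^{O(1)}(1+\psi).\tag{3}$$

Let $e_1,\dots,e_5$ be a uniformly random orthonormal frame. A *configuration* is a list of boundedly many random unit vectors $u_l$ in its span, whose coordinate vectors lie within $O(m^{-1/5})$ of deterministic unit vectors $\alpha_l\in\mathbb R^5$ outside a negligible event. Repetitions are allowed. Its *Gaussian model* consists of centered jointly Gaussian vectors $N_l\in\mathbb R^q$ with
$$\mathbb E\,N_{l,i}N_{l',i'}=\delta_{ii'}(\alpha_l\cdot\alpha_{l'})^{d_i}.$$

**Lemma A.3.** (a) Outside a negligible event, $g$ is bounded by $M^{O(1)}$ and is $M^{O(1)}$-Lipschitz on the unit sphere of the span of the frame.

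(b) For a configuration and a tame $V$,
$$\mathbb E\,e^{V((g(u_l))_l)}=(1+o(1))\,\mathbb E\,e^{V((N_l)_l)}+o(1).$$

*Proof.* Obtain the frame by Gram–Schmidt from independent Gaussian vectors $\xi_1,\dots,\xi_5$. The map $\beta\mapsto G_i(\sum\beta_s\xi_s)$ is a polynomial in five variables. By homogeneity, its value at $\beta$ has $L^2$ norm $|\beta|^{d_i}$, so its coefficients have $L^2$ norm $O(1)$. By (G1), they are all at most $M^{O(1)}$ outside a negligible event.

Outside another negligible event, the matrix expressing $(\sqrt m\,e_s)$ through $(\xi_s)$ is within $m^{-1/5}$ of the identity. This proves (a). It also shows that replacing $g_i(u_l)$ by
$$H_{l,i}=G_i\Big(\sum_s\alpha_{ls}\xi_s\Big)$$
changes $V$ by $o(1)$ outside a negligible event. By (3), that event contributes $o(1)$ to either expectation.

The $H_{l,i}$ are $\tau$-regular features on $\mathbb R^{5m}$, with the covariance of the model. By (G1) and (G2), $\max|\Delta_{ik}|\le\sqrt\tau$ outside a negligible event. Put $\phi(s)=\mathbb E\psi(H^s)$. Using (G3), (3), and Cauchy–Schwarz on the exceptional event, we get
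$$|\phi'|\le M^{O(1)}\sqrt\tau\,(1+\phi)+o(1).$$
Grönwall's inequality proves (b). ∎

**The weight in the Gaussian model.** Consider unit vectors with $z\cdot u=z\cdot v=0$ and $u\cdot v=\rho$. For one feature of degree $j$, let $Z,X,U,Y$ be the model variables of $z,v,u,\sigma z+\theta u$. Then $Z$ and $X$ are independent, $U$ has conditional law $\mathcal N(\kappa X,1-\kappa^2)$, and
$$Y=\sigma^jZ+\kappa^2U+\nu\xi,\qquad\nu^2=1-\sigma^{2j}-\kappa^4\le d\theta^2,$$
where $\xi$ is standard normal and independent of $(Z,X,U)$.

Define the *target law* by changing the conditional law of $U$ to
$$\mathcal N\Big(\frac{\zeta X-\sigma^jZ}{\kappa^2},\ \frac{\zeta(1-\kappa^2)}{\kappa^3}\Big).$$
Under this law, $Y$ equals $\zeta X$ plus independent noise of variance $\zeta\kappa(1-\kappa^2)+\nu^2=1-\zeta^2$. Thus $Y$ is still standard normal, and $\mathbb E(Y-X)^2=2(1-\zeta)\le4\rho$.

Both conditional log-densities contain $UX$ with coefficient $\kappa/(1-\kappa^2)$. This term cancels, and the log-likelihood ratio is
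$$Q_j(Z,U)+Q'_j(Z,X)$$
for a quadratic polynomial $Q_j'$. All its coefficients are $O(\rho^{-d})$. Define $b(z,v)$ by formula (2), with $Q'$ in place of $Q$ and $v$ in place of $u$. Both $\log a$ and $\log b$ are tame functions of the features.

**Lemma A.4.** Let $(z,v,u)$ be uniformly distributed among the triples above. Put $w=a(z,u)b(z,v)$ and $\hat p=p_r(u)/r$. Then $\mathbb E[w\mid z,v]\to1$ and $\mathbb E[w\mid\hat p]\to1$ in $L^2$. Moreover,
$$\mathbb E\big[w\,;\,|g(\hat p)-g(v)|>h\big]\to0 .$$

*Proof.* We have $|\hat p-\sigma z-\theta u|=O(m^{-1/4})$, so the preceding model applies. In the model, $w$ is the likelihood ratio $w_0$ of the target law for all features, multiplied by quartic cutoff factors that are at most one.

Under the target law, the expected sum of the quartic terms is $O(K\rho^{-8d}M^{-4})=o(1)$. Also $\mathbb E|Y-X|^2/h^2\le4K\rho/h^2=o(1)$. Therefore both
$$w\qquad\text{and}\qquad w\exp\Big(-\frac{|Y-X|^2}{h^2}-M^{-4}\sum_iY_i^4\Big)$$
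have mean $1-o(1)$ in the model. Their logarithms are tame, so by Lemma A.3 their actual means are $1+o(1)$. Subtracting the two means proves the last assertion.

Now take two copies of the triple that are conditionally independent given $(z,v)$, or given $\hat p$. Their components orthogonal to the conditioning vectors have mutual inner products $O(m^{-1/5})$ outside a negligible event. By Gram–Schmidt, the copies form a configuration in at most five dimensions, with these components exactly orthogonal in the model.

The covariance formula shows that the model copies are conditionally independent given $(Z,X)$, respectively $Y$. The target law preserves both of these marginals, so $\mathbb E[w_0\mid Z,X]=\mathbb E[w_0\mid Y]=1$. Hence $\mathbb E\,ww'\le\mathbb E\,w_0w_0'=1$ in the model. Lemma A.3 gives $\mathbb E\,ww'\le1+o(1)$ for the actual weights. Finally,
$$\mathbb E\big(\mathbb E[w\mid\cdot\,]-1\big)^2=\mathbb E\,ww'-2\,\mathbb Ew+1=o(1).\qquad∎$$

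Next, let $z$ be uniform, and let $v$ be uniform on the unit sphere of $z^\perp$, independently of the Poisson processes given $z$. Let $u_r$ be the point of the process of radius $r$ that maximizes $u\cdot v$. Put $t_r^*=u_r\cdot v$ and $\lambda=m\rho/(1-\rho^2)$.

**Lemma A.5.** Fix the grid.

(a) With probability $1-o(1)$, all the points $u_r$ exist, $|\log b(z,v)|\le M^{O(1)}$, and simultaneously for all $r$,
$$\lambda(t^*_r-t_r)=-\log b(z,v)+O(\log K).$$

(b) For each $r$, the law of $\hat p=p_r(u_r)/r$ is within $o(1)$ of uniform in total variation. Moreover, $|g(\hat p)-g(v)|\le2h$ with probability $1-o(1)$.

*Proof.* Let $\mathcal W=[\rho-m^{-1/5},\rho+m^{-1/5}]$, and note that $t_r=\rho+O(m^{-1/4})$. The density $-\Psi'$ is proportional to $(1-t^2)^{(m-4)/2}$. It is log-concave, and its logarithmic derivative is $-\lambda(1+O(m^{-1/6}))$ within $2m^{-1/5}$ of $\rho$. Integrating gives
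$$-(\log\Psi)'=\lambda\big(1+O(m^{-1/6})\big)\ \text{ on }\mathcal W,\qquad n_r\le e^{\rho^2m}.\tag{4}$$
In particular, $n_r\Psi$ exceeds $e^{\sqrt m}$ at the left end of $\mathcal W$ and is below $e^{-\sqrt m}$ at the right end.

Let $\bar a(t)$ be the average of $a(z,u)$ over the unit vectors $u\perp z$ with $u\cdot v=t$. Write these as $u=tv+\sqrt{1-t^2}\,e$. By Lemma A.3(a), outside a negligible event $a(z,u)$ varies by a factor $1+o(1)$ as $t$ ranges over $\mathcal W$. With (3) and $\mathbb Ew=1+o(1)$, this gives
$$\mathbb E\sup_{t\in\mathcal W}b\,|\bar a(t)-\bar a(\rho)|=o(1).$$
By Lemma A.4 there are thus $\delta=o(1)$ and an event $\mathcal E$, depending only on $(z,v)$ and of probability $1-o(1)$, on which
$$\sup_{t\in\mathcal W}|b\,\bar a(t)-1|\le\delta,\qquad|\log b|\le M^{O(1)}.$$

Put $L_r(t)=n_r\Psi(t)/b(z,v)$. On $\mathcal E$, for $t\in\mathcal W$, the expected number of process points with $u\cdot v>t$ is
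$$\Lambda_r(t)=(1+O(\delta))L_r(t)+O(e^{-m^{1/4}}).$$
Here points to the right of $\mathcal W$ are bounded using $a\le e^{M^{10}}$. There is no point above $t$ with probability $e^{-\Lambda_r(t)}$. Hence $u_r$ exists and satisfies $h^3\le L_r(t_r^*)\le K$ with conditional probability $1-O(h^3)$. In that case $t_r^*\in\mathcal W$. There are at most $h^{-2}$ radii, so a union bound and (4) prove (a).

For (b), take as reference measure the law under which $u$ and $v$ are independent and uniform on the unit sphere of $z^\perp$. Then $(z,v,u_r)$ has density $n_ra(z,u)e^{-\Lambda_r(t)}$, where $t=u\cdot v$. Restrict it to $\mathcal E\cap\{h^3\le L_r(t)\le K\}$, which loses mass $o(1)$. Write
$$v=tu+\sqrt{1-t^2}\,e,\qquad v^\circ=\rho u+\sqrt{1-\rho^2}\,e .$$
Under the reference measure, $(z,u,e)$ is a uniform frame, and $\Psi(t)$ is uniform on $[0,1]$ and independent of it.

Discard the negligible set of frames on whose span Lemma A.3(a) fails. Since $n_r\Psi(t)\le Kb$, the mass lost is $O(Ke^{2M^{10}-M^{20}})$. On the remaining frames, $b(z,v)=(1+o(1))b(z,v^\circ)$ and $|g(v)-g(v^\circ)|\le h$. Integrating over $y=n_r\Psi(t)$, the remaining density of the frame is at most
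$$(1+o(1))\,a(z,u)\int_0^\infty e^{-(1-o(1))y/b(z,v^\circ)}\,dy=(1+o(1))\,a(z,u)\,b(z,v^\circ).$$
The remaining mass is $1-o(1)$, and the right side integrates to $1+o(1)$. So the law of $(z,v^\circ,u_r)$ is within $o(1)$ in total variation of the measure with density $w$. Lemma A.4 now gives (b). ∎

*Proof of Theorem 4.2.* By (3) and (4), the expected number of second-round points is at most
$$h^{-2}\exp(M^{10}+\rho^2m)\le\exp(2m^{1-2c_0}).$$
The algorithm therefore stops early with probability $o(1)$, and we may analyze it without the stopping rule.

*The winning radius.* Write an independent Gaussian test point as $x=(x\cdot z)z+sv$. Here $s$ has the $\chi_{m-1}$ law and is independent of $(z,v)$. With probability $1-o(1)$, both $|x\cdot z|$ and $|s-\sqrt m|$ are at most $K/2$.

The nearest point maximizes $x\cdot p-|p|^2/2$. For radius $r$, the best value is
$$\sigma\sqrt m\,(x\cdot z)+s\sqrt{r^2-\sigma^2m}\;t^*_r-\frac{r^2}2 .$$
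We have $s\sqrt{r^2-\sigma^2m}/\lambda=\rho(1-\rho^2)(1+O(m^{-1/4}))$. By (1) and Lemma A.5(a), the best value therefore equals
$$(\text{a term independent of }r)-\frac{(r-s)^2}2+O(\rho\log K).$$

Let $r^*$ be the grid value closest to $s$. With probability $1-O(h)$, the number $s$ is at least $h^2$ away from all midpoints of the grid. The quadratic term then favors $r^*$ by at least $h^3$. Since $\rho\log K=o(h^3)$, the nearest second-round point is $p=p_{r^*}(u_{r^*})$ with probability $1-o(1)$.

*The law of the winner.* The difference $r^*-s$ is uniform on $[-h/2,h/2]$ and independent of $s$. After subtracting $\sqrt m$, both $\chi_{m-1}$ and $\chi_m$ converge in total variation to $\mathcal N(0,1/2)$. Hence the law of $r^*$ is within $o(1)$ of $\chi_m$. Conditionally on $s$ and the grid, Lemma A.5(b) applies to $r^*$. So the law of $p$ is within $o(1)$ of $\gamma$ in total variation.

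*The label of the winner.* Lemmas A.5(b) and A.3(a), together with homogeneity, show that with probability $1-o(1)$,
$$\max_{1\le i\le q}|G_i(p)-G_i(x)|=O(h).$$
The same bound holds for $G_0$, because $|r^*-s|\le h$. By Chebyshev's inequality, all $|G_i(x)|$ are at most $K$ with probability $1-o(1)$.

Put $\bar F=\Phi(G_0,\dots,G_q)$. The polynomial $\Phi$ has $O(K^d)$ terms of degree at most $d$ with bounded coefficients. Thus $|\bar F(p)-\bar F(x)|=O(K^{2d}h)=o(1)$ with probability $1-o(1)$. Since $f$ takes values in $[0,1]$,
$$\mathbb E|f(p)-f(x)|\le\mathbb E\min\big(1,|f-\bar F|(p)\big)+\mathbb E|f-\bar F|(x)+o(1)\le2\|f-\bar F\|+o(1).$$

*The first round.* With probability $1-o(1)$, all $m^{d+1}$ first-round points have squared distance at least $2m-m^{2/3}$ from $x$, whereas $|x-p|^2=2m-(2+o(1))\rho^3m$. As $\rho^3\ge m^{-1/10}$, the point $p$ is the nearest neighbor in the entire dataset.

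Each of the at most $(m+1)^d$ estimated Hermite coefficients has variance at most $m^{-d-1}$, and projecting onto the unit ball does not increase the estimation error. Hence $\mathbb E\|f-\bar F\|\le\mathrm{err}_d(f)+\varepsilon/4+o(1)$. This completes the proof. ∎

### A.4 Proof of Proposition 4.3

It suffices to show that the error has lower limit above $0.1$ along any sequence with $\log N=o(m)$. Write $f_\omega(x)=\varphi(\omega\cdot x)$, and let $\xi$ be standard normal.

(1) Choose $\omega$ uniformly. Let $\hat p$ be the direction of the nearest neighbor of $x$, or a fixed direction if that neighbor is the origin. A union bound over the dataset gives $x\cdot\hat p=o(\sqrt m)$ in probability. The prediction is determined by the dataset, $x$ and $\omega\cdot\hat p$. Conditionally on these, the law of $\omega\cdot x$ tends to $\mathcal N(0,1)$ in probability. The average error is thus at least $\min_y\mathbb E|\varphi(\xi)-y|-o(1)$, and this minimum equals $\mathbb E\varphi(\xi)>0.3$.

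(2) Let $R$ be the box containing $x$. Then $\mathbb E\log(1/\gamma(R))\le\log N=o(m)$. A uniformly chosen side of $R$ therefore has Gaussian measure tending to one in probability. The coordinates of $x$ are independent given $R$, so $\mathbb E\,\mathrm{Var}(\omega\cdot x\mid R)\to1$. Hence $\mathbb E[\omega\cdot x\mid R]\to0$ in $L^2$.

We may clip the approximant $\tilde f$ to $[0,1]$. Then
$$\mathrm{MAE}^{1/2}\ge\|f_\omega-\tilde f\|\ge\mathbb E[(f_\omega-\tilde f)\,\omega\cdot x]=\Pr(0<\xi<1)-o(1).$$
Finally, $\Pr(0<\xi<1)^2>0.11$. ∎

### A.5 Proof of Theorem 4.4

Notation is local to this section. Implicit constants may depend on $\ell$, while $C$ denotes absolute constants. Put
$$\eta=m^{-1/(\ell+1)},\qquad k_j=\lfloor\eta^jm/2^\ell\rfloor\quad(0\le j\le\ell).$$
Then $k_{\ell-1}\asymp\eta^{-2}$ and $k_\ell\asymp\eta^{-1}$. The partitions under consideration have at most $e^{\eta m}$ cells.

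**The construction.** For $1\le j\le\ell$, choose a linear isometry $u\mapsto B_u$ from $\mathbb R^{k_j}$ into the $k\times k$ matrices, $k=k_{j-1}$, such that
$$\|B_u\|_{\rm op}\le C|u|/\sqrt k.$$
Such a map exists. For a standard Gaussian $k_j\times k\times k$ array, a net argument bounds the trilinear form on unit vectors by $C\sqrt k$, with high probability. Also with high probability, the associated $k^2\times k_j$ matrix has least singular value at least $k/2$. Orthonormalize its columns.

Assign disjoint blocks $x_b$ of $k_0$ coordinates to the leaves of a complete binary tree of height $\ell$. For a node $v$ of height $j$, write $k_v=k_j$ and define $H_v\in\mathbb R^{k_v}$ by
$$H_b=x_b\ \text{ at a leaf},\qquad u\cdot H_v=H_{v'}^\top B_uH_{v''},$$
where $v',v''$ are the left and right children of $v$. Each $H_v$ is linear in every block below $v$ and has identity covariance.

For a leaf $b$ below $v$, let $W_{v,b}$ be the $m\times k_v$ matrix whose columns are the gradients of the coordinates of $H_v$ with respect to $x_b$, padded with zeros. It does not depend on $x_b$, and $H_v=W_{v,b}^\top x$. Write $W_v$ for the matrix of the leftmost leaf. Put
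$$D_v=|H_v|^2-|W_v|^2,\qquad F=D_{\rm root}/\|D_{\rm root}\| .$$

Let $\Omega$ be the event that $|H_v|^2\le2k_v$ for all $v$. Its complement has probability smaller than any fixed negative power of $m$. To see this, note that $|H_v|^2/k_v$ has bounded moments by (G1). By the chain rule, so does the operator norm of the Jacobian of $H_v$. The Gaussian Poincaré inequality gives $\mathrm{Var}|H_v|^2=O(k_v)$, and (G1) gives the claim. Quantities with polynomially bounded second moments can thus be ignored off $\Omega$.

On $\Omega$, these Jacobians have operator norm at most $C^\ell$. Moreover, for a constant vector $y$ and a unit vector $u$,
$$|\nabla(y\cdot W_{v,b}u)|=O\Big(\sum_w\frac{|W_{w,b}^\top y|}{\sqrt{k_w}}\Big)\quad\text{on }\Omega,\tag{5}$$
where $w\ne v$ runs over the path from $b$ to $v$. Indeed, if $b$ lies below $v'$, then $y\cdot W_{v,b}u=(W_{v',b}^\top y)^\top B_uH_{v''}$. Differentiating $H_{v''}$ gives the term $w=v'$. Differentiating the first factor gives the same expression for $v'$, with the bounded vector $B_uH_{v''}$ in place of $u$. The other case is symmetric.

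**Lemma A.6.** We have $\|D_v\|\asymp\sqrt{k_v}$, and $\mathbb E|F|\ge C^{-\ell}$ for large $m$. The polynomial $F$ is within $o(1)$ in $L^2$ of the chaos of degree $n=2^{\ell+1}$.

*Proof.* Given all blocks except the leftmost one, $D_v$ is a centered quadratic form with variance $2|W_v^\top W_v|^2$. This variance lies between $2|W_v|^4/k_v$ and $2k_v\|W_v\|_{\rm op}^4$. Since $\mathbb E|W_v|^2=k_v$, we get $\mathbb ED_v^2\ge2k_v$. Conditional hypercontractivity in degree two gives $\mathbb ED_v^4\le C^\ell k_v^2$. The first two assertions follow, the second by Hölder's inequality.

Let $v$ be the root. The polynomial $|H_v|^2$ is a quadratic form in each block, and its average $\mathbb E_b$ over $x_b$ is $|W_{v,b}|^2$. Hence $\prod_b(1-\mathbb E_b)|H_v|^2$ lies in the chaos of degree $n$. Its squared distance from $D_v$ is at most $\sum_b\mathrm{Var}|W_{v,b}|^2$.

Applying (5) to each column, with $y$ equal to that column, bounds the gradient of $|W_{v,b}|^2$ by $O(k_\ell/\sqrt{k_{\ell-1}})$ on $\Omega$. By the Poincaré inequality, each variance is $O(\eta k_\ell)=o(k_\ell)$. ∎

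**Lemma A.7.** Uniformly over convex partitions with at most $e^{\eta m}$ cells, the conditional expectation of $F$ given the cell tends to zero in $L^1(\gamma)$.

*Proof.* Fix any sequence of such partitions and discard null cells. Let $x,\xi$ be independent Gaussian vectors, and let $R$ be the cell containing $x'=(x+\sqrt8\,\xi)/3$. Write $\Pr(R\mid x)=e^{-V_R(x)}$ and abbreviate $V=V_R$. Differentiation gives
$$\nabla V=-\frac{\mathbb E[\xi\mid x,R]}{\sqrt8},\qquad\nabla^2V=\frac{\mathrm{Id}-\mathrm{Cov}(\xi\mid x,R)}8 .$$

A probability measure with a log-concave density relative to $\gamma$ satisfies $\mathrm{Var}\,\phi\le\mathbb E|\nabla\phi|^2$ (Brascamp & Lieb, 1976). Since $R$ is convex, this gives $0\preceq\nabla^2V\preceq\mathrm{Id}/8$. In particular $V$ is convex, so the inequality also applies to the law of $x$ given $R$.

A standard Gaussian vector conditioned on an event of probability $\pi$ has mean of squared norm at most $2\log(1/\pi)$. The entropy of $R$ given $x$ is at most $\eta m$, so $\mathbb E|\nabla V|^2\le\eta m/4$. Also $\mathbb E|\nabla V|^4=O(m^2)$ by Jensen's inequality.

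Put $s_v=W_v^\top\nabla V$, and define
$$S_v=\mathbb E\big[|s_v|^2\mid R\big],\qquad T_v=\mathbb E\big[\mathrm{tr}(W_v^\top\nabla^2V\,W_v)\mid R\big].$$
Integrating by parts in the leftmost block below $v$ gives
$$\mathbb E[H_v\mid R]=-\mathbb E[s_v\mid R],\qquad\mathbb E[D_v\mid R]=S_v-T_v.\tag{6}$$
For an internal node, integrating by parts once in the leftmost block of each child gives
$$\mathbb E[u\cdot H_v\mid R]=\mathbb E\big[s_{v'}^\top B_us_{v''}-\mathrm{tr}(B_u^\top W_{v'}^\top\nabla^2V\,W_{v''})\mid R\big].$$
Since $\nabla^2V\succeq0$, Cauchy–Schwarz yields
$$\big|\mathbb E[s_v\mid R]\big|\le\frac C{\sqrt{k_{v'}}}\,(S_{v'}+T_{v'}+S_{v''}+T_{v''}).\tag{7}$$

We claim that $S_v+T_v=O_P(\eta k_v)$ for every node below the root, where $O_P$ denotes a bound in probability over $R$. For a leaf, (6) gives $\mathbb ET_v=\mathbb ES_v\le\eta m/4$, which suffices.

Let $v$ be internal, and assume the claim for its descendants. Apply the Poincaré inequality, given $R$, to each coordinate of $s_v$. Differentiating $\nabla V$ contributes at most
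$$2\,\mathbb E\big[|\nabla^2V\,W_v|^2\mid R\big]\le T_v/4.$$
By (5) with $y=\nabla V(x)$, differentiating $W_v$ contributes $O(k_v\sum_wS_w/k_w)=O_P(\eta k_v)$ on $\Omega$. The contribution off $\Omega$ has expectation $o(1)$. By (7), the squared conditional mean of $s_v$ is $O_P(\eta^2k_{v'})=O_P(\eta k_v)$. Altogether,
$$S_v\le T_v/4+O_P(\eta k_v).\tag{8}$$

Below the root, $\sqrt{k_v}=O(\eta k_v)$. Then (6) and Lemma A.6 give $|S_v-T_v|=O_P(\eta k_v)$, and with (8) this proves the claim.

At the root, (6) and (8) show that the positive part of $\mathbb E[D_v\mid R]$ is $O_P(\eta k_\ell)=o_P(\sqrt{k_\ell})$. So the positive part of $\mathbb E[F(x)\mid R]$ tends to zero in probability. This variable has mean zero and is bounded in $L^2$, and therefore tends to zero in $L^1$. Finally, by Lemma A.6,
$$\mathbb E[F(x)\mid R]=\mathbb E[\mathcal T_{1/3}F(x')\mid R]=3^{-n}\,\mathbb E[F(x')\mid R]+o(1)\quad\text{in }L^2.\qquad∎$$

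*Proof of Theorem 4.4.* Put $\varrho=1-1/n$ and
$$f=n^{-1/2}\,\mathcal T_\varrho\mathbf 1_{\{F>0\}} .$$
This function takes values in $[0,1]$. It is 1-Lipschitz, because $\mathcal T_\varrho$ maps functions with values in $[0,1]$ to functions with Lipschitz constant at most $(1-\varrho^2)^{-1/2}\le\sqrt n$. By Lemma A.6 and $\varrho^n\ge1/4$,
$$\mathbb E[fF]=\tfrac12\,n^{-1/2}\varrho^n\,\mathbb E|F|+o(1)\ge C^{-\ell}$$
for large $m$.

Let $\tilde f$ be piecewise constant on a convex partition with at most $e^{\eta m}$ cells. We may clip it to $[0,1]$. Lemma A.7 gives $\mathbb E[\tilde fF]=o(1)$, uniformly in $\tilde f$. Therefore
$$\mathrm{MAE}\ge\|f-\tilde f\|^2\ge\big(\mathbb E[(f-\tilde f)F]\big)^2\ge C^{-2\ell}-o(1).$$
Enlarging $C$ proves the theorem. ∎
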